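# Minimax density estimation in overcomplete independent component analysis

Claude

*Autonomous unpublished manuscript*

A $d$-dimensional vector is an unknown linear mixture of $d+k$ independent sources with compactly supported Hölder densities of smoothness $s_1\le\dots\le s_{d+k}$, and any $d$ of the mixing directions are linearly independent. We estimate its density in $L_1$ and $L_2$ at the rate $n^{-\sigma/(2\sigma+1)}$, up to logarithms, where $\sigma=\min_{1\le\nu\le d}\{s_1+\dots+s_{k+\nu}+(k+\nu-1)/(2\nu)\}$. For Hölder balls of sufficiently large radius, this exponent is minimax for almost every mixing matrix. It can fail to be minimax on a dense set: if $d\ge2$ and $k>4s_{k+2}+1$, the same estimator is faster by a power of $n$ whenever the mixing directions are rational.

*Keywords:* entropy inequalities; independent component analysis; interference alignment; minimax rates; nonparametric density estimation

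## 1. Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of the random vector

$$X=AU=\sum_{j=1}^m a_jU_j\in\mathbb R^d,\qquad m=d+k,\quad k\ge0, \tag{1}$$

and wish to estimate its density $p$. The matrix $A=(a_1,\dots,a_m)$ is unknown. Its columns have unit length, and any $d$ of them are linearly independent. The sources $U_j$ are independent, with unknown densities $p_j\in\Sigma(s_j,L)$, numbered so that $0<s_1\le\dots\le s_m$. Here $\Sigma(s,L)$ consists of the densities $f$ on $\mathbb R$ that vanish outside $[-1,1]$ and satisfy

$$|f^{(l)}(u)-f^{(l)}(u')|\le L|u-u'|^{s-l},\qquad u,u'\in\mathbb R,$$

where $l$ is the largest integer smaller than $s$.

For $k=0$, (1) is the usual model of independent component analysis (ICA). Samarov and Tsybakov (2004) showed that this model escapes the curse of dimensionality. Under smoothness, moment and eigenvalue conditions, they estimated $p$ at a point at the rate $n^{-s_1/(2s_1+1)}$ of the roughest source. Lepski and Rebelles (2020) developed a pointwise minimax theory for rotations in the plane, in which an unknown rotation can cost a logarithm. Kubal *et al.* (2024) treated log-concave sources. These methods rest on the existence of coordinates in which $p$ is a product.

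For $k\ge1$ there are in general no such coordinates. This overcomplete case includes every linear factor model with independent factors and independent sensor errors. Much of its theory concerns the recovery of $A$ or of the $p_j$; see Eriksson and Koivunen (2004), Bonhomme and Robin (2010) and Wang and Seigal (2024). Amato *et al.* (2010) estimated $p$ at a nearly parametric rate when the sensor errors are Gaussian, which makes $p$ analytic. For sources of finite smoothness, covering each class $\Sigma(s_j,L)$ separately leads to the exponent $s_1$ again. We know of no earlier determination of the optimal exponent.

The first purpose of this paper is to find it. Put

$$\sigma_\nu=s_1+\dots+s_{k+\nu}+\frac{k+\nu-1}{2\nu},\qquad \sigma=\min_{1\le\nu\le d}\sigma_\nu . \tag{2}$$

We construct an estimator that does not use $A$, $L$ or the $s_j$, and whose $L_1$ and $L_2$ risks are at most $n^{-\sigma/(2\sigma+1)}$, up to logarithms. For $L$ large enough and almost every $A$, no estimator has a better exponent, even if $A$ is known. Identifiability of $A$ and of the sources is not required.

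For $k=0$ we have $\sigma=s_1$. For $k\ge1$ the smoothness indices of several sources add up, and each $\nu=1,\dots,d$ gives a different regime. Since

$$\sigma_{\nu+1}-\sigma_\nu=s_{k+\nu+1}-\frac{k-1}{2\nu(\nu+1)},$$

we have $\sigma<\sigma_1$ exactly when

$$d\ge2\quad\text{and}\quad k>4s_{k+2}+1. \tag{3}$$

The second purpose is to show that (3) marks a change in the nature of the problem. If (3) fails, the exponent is $\sigma$ for every $A$. If (3) holds, it depends on arithmetic properties of $A$: it exceeds $\sigma$ whenever the columns are proportional to rational vectors. For example, take eight Lipschitz sources in the plane. The exponent is $39/4$ for almost every $A$, and lies in $(39/4,10]$ for rational directions.

The upper bounds reduce to an inequality for Shannon entropies. The lower bound uses real interference alignment, a construction from communication theory due to Motahari *et al.* (2014), following Cadambe and Jafar (2008). The effect of rational coefficients also has a counterpart there, found by Etkin and Ordentlich (2009) for the degrees of freedom of interference channels.

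Section 2 explains (2) and defines the estimator. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats rational directions. Two lemmas are proved in the Appendix.

## 2. The method of estimation

If $\varphi_j$ is the characteristic function of $U_j$, that of $X$ is

$$\varphi(t)=\prod_{j=1}^m\varphi_j(a_j^{\mathrm T}t).$$

Cut the frequency axis of each source into unit intervals. An interval of source $j$ matters only if the whole product is appreciable at some $t$ for which $a_j^{\mathrm T}t$ lies in it. The rate is determined by the number of such intervals.

The following heuristic count leads to (2). Take $N$ points of norm about $N$ in the $\nu$-dimensional space orthogonal to the $d-\nu$ smoothest directions. Suppose that they have $N$ distinct projections on $a_1$, but only about $N^{1/\nu}$ on each of $a_2,\dots,a_{k+\nu}$. Source $j$ can put amplitude $N^{-s_j}N_j^{-1/2}$ on each of $N_j$ frequencies of size $N$. Hence $|\varphi|$ can reach $N^{-\sigma_\nu-1/2}$ at all $N$ points, with signs chosen freely by the first source. These signs are undetectable when $N^{2\sigma_\nu+1}\approx n$, and the resulting error is $N^{-\sigma_\nu}$. We shall prove that nothing worse can occur, and that nearly such configurations exist for almost every $A$.

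To define the estimator, put $\Lambda=\exp\{(\log n)^2\}$. Let $\mathcal P_n$ be the set of all densities bounded by $\log n$ that arise from (1) with some unit vectors $a_j$ and some independent sources in $[-1,1]$. Call a member of $\mathcal P_n$ *$N$-sparse* if, for one such representation, there are sets $E_j\subset\mathbb Z\cap[-\Lambda-1,\Lambda+1]$ with $|E_j|\le N$ and

$$\int_{\mathbb R^d\setminus\Gamma}|\varphi|^2\le\frac Nn,\qquad \Gamma=\{t:\|t\|\le\Lambda,\ \lfloor a_j^{\mathrm T}t\rfloor\in E_j\text{ for all }j\}. \tag{4}$$

**Lemma 1.** *For $n$ large enough and every $N\ge1$, there is a set $\mathcal N_N\subset\mathcal P_n$ such that $\log|\mathcal N_N|\le CN(\log n)^4$ and every $N$-sparse density is within $L_2$ distance $\sqrt{N/n}$ of $\mathcal N_N$. The constant $C$ depends only on $d$ and $m$.*

The sets $\mathcal N_N$ are constructed in the Appendix. Our estimator $\hat p$ is the function $g$ in a pair $(N,g)$ that minimizes

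$$\|g\|_2^2-\frac2n\sum_{i=1}^ng(X_i)+\frac{N(\log n)^6}{n},\qquad 1\le N\le n,\quad g\in\mathcal N_N. \tag{5}$$

**Remark 1.** This is a minimum complexity estimator in the spirit of Barron and Cover (1991). It requires only $d$ and $m$. We make no claim of computational efficiency.

**Remark 2.** Our results concern integrated losses and fixed $d$ and $m$. They leave open the pointwise rate for $k\ge1$, matrices with $d$ linearly dependent columns, and the exact exponent for rational directions under (3).

## 3. Rate of convergence of the estimator

**Condition 1.** *The columns of $A$ have unit length, and all its $d\times d$ minors are at least $\kappa>0$ in absolute value.*

**Condition 2.** *The sources are independent, with densities $p_j\in\Sigma(s_j,L)$.*

Let $\mathcal P(A)$ be the class of densities of $AU$ under Condition 2. In this section $C$ and $c$ denote positive constants that depend only on $d,m,\kappa,L$ and the $s_j$.

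**Theorem 1.** *Under Condition 1, for $q\in\{1,2\}$ and all $n\ge C$,*

$$\sup_{p\in\mathcal P(A)}\mathrm E\|\hat p-p\|_q\le C(\log n)^{m+3}\,n^{-\sigma/(2\sigma+1)}. \tag{6}$$

The theorem follows at once from the next two lemmas. Write $\mathrm H$ for Shannon entropy, and let $\mathcal Y=\{\lfloor A^{\mathrm T}t\rfloor:t\in\mathbb R^d\}\subset\mathbb Z^m$, with integer parts taken coordinatewise.

**Lemma 2.** *Assume Condition 1. Let $T_1,\dots,T_m\in\{1,2,4,\dots\}$, and let $Y$ be a random element of $\mathcal Y$ with $|Y_j|<2T_j$ for all $j$. Then, for every $i$ and with $\tau=\sigma$,*

$$2\tau\,\mathrm H(Y_i)\le\sum_{j=1}^m\mathrm H(Y_j)-\mathrm H(Y)+2\sum_{j=1}^ms_j\log T_j+C. \tag{7}$$

**Lemma 3.** *Assume Condition 1. If (7) holds for some $\tau>0$ and all such $T_1,\dots,T_m$, $Y$ and $i$, then (6) holds with $\tau$ in place of $\sigma$. The constant in (6) then also depends on $\tau$ and on the constant in (7).*

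The first proof splits entropy across scales, as is common in the study of fractal projections (Hochman and Shmerkin 2012). The second uses the duality between entropy inequalities and multilinear inequalities (Carlen and Cordero-Erausquin 2009).

*Proof of Lemma 2.* Denote the right-hand side of (7), without $C$, by $\Phi$. If $k=0$, subadditivity gives $\Phi\ge2s_i\log T_i\ge2s_1\mathrm H(Y_i)-C$, as required. Let $k\ge1$.

Arrange the indices in increasing order of $T_j$. Let $R_1\le\dots\le R_d$ be the first $d$ values, and put $R_0=1$. For $1\le l\le d$, put $\nu_l=d-l+1$, and let $J_l$ be the set of all indices except the first $l-1$. Thus $|J_l|=k+\nu_l$, and $T_j\ge R_l$ for $j\in J_l$.

Set $Y^l=\lfloor Y/R_l\rfloor$. Then $Y^l$ is a function of $Y^{l-1}$, coordinate by coordinate, and $Y^d$ is bounded by Condition 1. Define

$$g_l=\mathrm H(Y^{l-1}\mid Y^l),\qquad x_{jl}=\mathrm H(Y_j^{l-1}\mid Y^l),$$

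$$h_l=\mathrm H(Y_i^{l-1}\mid Y_i^l),\qquad D_l=\mathrm H(Y^l\mid Y_i^l).$$

The chain rule gives

$$\mathrm H(Y)=\sum_lg_l+O(1),\qquad \mathrm H(Y_i)=\sum_lh_l+O(1),\qquad \mathrm H(Y_j)\ge\sum_lx_{jl}, \tag{8}$$

and $g_l-h_l=D_{l-1}-D_l$. Since $h_l\le\log(R_l/R_{l-1})$,

$$\sum_js_j\log T_j\ge\sum_l\sum_{j\in J_l}s_j\log\frac{R_l}{R_{l-1}}\ge\sum_l(s_1+\dots+s_{k+\nu_l})h_l. \tag{9}$$

The vector $Y^{l-1}$ lies within bounded distance of $A^{\mathrm T}\mathbb R^d$, and its $l-1$ coordinates outside $J_l$ are bounded. By Condition 1, any $\nu_l$ of its coordinates in $J_l$ determine it up to boundedly many choices. So the sum of $x_{jl}$ over any $\nu_l$ indices in $J_l$ is at least $g_l-C$. Averaging over subsets yields

$$\sum_{j\in J}x_{jl}\ge\frac{|J|}{\nu_l}g_l-C\qquad\text{for }J\subset J_l,\ |J|\ge\nu_l. \tag{10}$$

Choose $J_l'\subset J_l\setminus\{i\}$ with $k+\nu_l-1$ elements. By (10), for a suitable constant $C_0$,

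$$\delta_l:=C_0+\sum_{j\in J_l'}x_{jl}-\frac{k+\nu_l-1}{\nu_l}g_l\ge1 .$$

Combining this definition with (2), (8) and (9), we find

$$\Phi\ge\sum_{l=1}^d\Big\{2\sigma_{\nu_l}h_l+\delta_l+\frac{k-1}{\nu_l}(D_{l-1}-D_l)\Big\}-C.$$

Now sum by parts, using $D_l\ge0$, $D_d\le C$ and $1/\nu_{l+1}-1/\nu_l\ge d^{-2}$. This gives

$$\Phi\ge2\sum_{l=1}^d\sigma_{\nu_l}h_l+\sum_{l=1}^d\delta_l+\frac{k-1}{d^2}\sum_{l=0}^dD_l-C. \tag{11}$$

By (8), the right-hand side is at least $2\sigma\mathrm H(Y_i)-C$. □

*Proof of Lemma 3.* For $z\in\mathbb Z$, put

$$f_j(z)=\sup_{[z,z+1]}|\varphi_j|^2\le2\int_z^{z+1}\big(|\varphi_j|^2+|\varphi_j'|^2\big).$$

Both $p_j(u)$ and $up_j(u)$ are compactly supported and $s_j$-Hölder. Plancherel's formula, applied to increments of step $1/T$ of their highest derivatives, bounds the integral of $|\varphi_j|^2+|\varphi_j'|^2$ over $\{T\le|\omega|\le2T\}$ by $CT^{-2s_j}$. Hence

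$$\sum_{z:\,1+|z|\ge T}f_j(z)\le CT^{-2s_j},\qquad T\ge1. \tag{12}$$

Let $F(y)=\prod_jf_j(y_j)$ and $\theta=1/(2\tau+1)$. Split $\mathcal Y_\Lambda=\{\lfloor A^{\mathrm T}t\rfloor:\|t\|\le\Lambda\}$ into at most $C(\log n)^{2m}$ dyadic blocks, defined by $T_j\le1+|y_j|<2T_j$ for all $j$.

Fix a block and an index $i$. Let $M(z)$ be the sum of $F(y)$ over the points of the block with $y_i=z$, and put $W=\sum_zM(z)^\theta$. If $W>0$, define a random point $Y$ of the block by

$$\mathrm P(Y=y)=\frac{M(y_i)^\theta}{W}\cdot\frac{F(y)}{M(y_i)},\qquad F(y)>0.$$

Then $\mathrm H(Y_i)=\log W-\theta\,\mathrm E\log M(Y_i)$ and $\mathrm H(Y\mid Y_i)=\mathrm E\log M(Y_i)-\mathrm E\log F(Y)$. Consequently,

$$\theta^{-1}\log W=2\tau\mathrm H(Y_i)+\mathrm H(Y)+\sum_j\mathrm E\log f_j(Y_j).$$

Jensen's inequality and (12) give $\mathrm E\log f_j(Y_j)\le-\mathrm H(Y_j)-2s_j\log T_j+C$. Thus (7) implies $W\le C$.

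Define $M_i(z)$ in the same way as $M(z)$, but with the sum taken over all of $\mathcal Y_\Lambda$. Since $\theta<1$, we have $\sum_zM_i(z)^\theta\le C(\log n)^{2m}$. The set $E_i=\{z:M_i(z)>1/n\}$ therefore satisfies

$$|E_i|+n\sum_{z\notin E_i}M_i(z)\le Cn^\theta(\log n)^{2m}.$$

Each cell $\{t:\lfloor A^{\mathrm T}t\rfloor=y\}$ has volume at most $C$, and $|\varphi|^2\le F(y)$ on it.

If $\|t\|>\Lambda$, then $|a_j^{\mathrm T}t|\ge c\Lambda$ for some $j\le d$. Bounding the last $k$ factors of $\varphi$ by one and changing variables, we get $\int_{\|t\|>\Lambda}|\varphi|^2\le C\Lambda^{-2s_1}\le1/n$ for large $n$. Also $\|p\|_\infty\le C$. It follows that, for large $n$, the density $p$ is $N_*$-sparse with $N_*\le Cn^\theta(\log n)^{2m}\le n$.

Choose $g_*\in\mathcal N_{N_*}$ with $\|g_*-p\|_2^2\le N_*/n$. For $g\in\mathcal P_n$, the variable $(g-g_*)(X)$ is bounded by $\log n$ and has variance at most $\|g-g_*\|_2^2\log n$. By Bernstein's inequality and Lemma 1, with probability at least $1-1/n$,

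$$2\Big|\frac1n\sum_i(g-g_*)(X_i)-\int(g-g_*)p\Big|\le\frac14\|g-g_*\|_2^2+\frac{CN(\log n)^5}{n}$$

for all $N\le n$ and $g\in\mathcal N_N$. On this event, comparing the values of (5) at $\hat p$ and $g_*$ gives $\|\hat p-p\|_2^2\le CN_*(\log n)^6/n$. Off this event, $\|\hat p-p\|_2^2\le2\log n$.

This proves the case $q=2$. The case $q=1$ follows because $p$ and $\hat p$ vanish outside the ball of radius $m$. □

## 4. The minimax lower bound

We need the source classes to be non-degenerate. The following condition holds for all sufficiently large $L$.

**Condition 3.** *There is an infinitely differentiable density $\psi$ that belongs to $\Sigma(s_j,L/2)$ for every $j$.*

Define the minimax risk for known $A$ by

$$R_{n,q}(A)=\inf_{\tilde p}\sup_{p\in\mathcal P(A)}\mathrm E\|\tilde p-p\|_q .$$

"Almost every $A$" refers to independent uniform columns on the unit sphere. From now on constants may depend on $A$, and in this section also on $\psi$ and on the parameter $\eta$ below.

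**Theorem 2.** *Assume Condition 3, and let $q\in\{1,2\}$.*

*(i) For almost every $A$, $R_{n,q}(A)=n^{-\sigma/(2\sigma+1)+o(1)}$ as $n\to\infty$.*

*(ii) For every $A$ satisfying Condition 1, $R_{n,q}(A)\ge n^{-\sigma_1/(2\sigma_1+1)+o(1)}$. In particular, if (3) fails, the formula in (i) holds for every such $A$.*

Theorem 1 is uniform in $A$. Hence the formula in (i) also gives the minimax risk when $A$ is unknown and ranges over any set of positive measure on which Condition 1 holds with a fixed $\kappa$.

Fix $\nu\in\{1,\dots,d\}$, and put $r=k+\nu$. The space $V=\{t:a_j^{\mathrm T}t=0\text{ for }j>r\}$ has dimension $\nu$. The next lemma supplies the configurations described in Section 2.

**Lemma 4.** *The following holds for almost every $A$, and for every $A$ satisfying Condition 1 if $\nu=1$. Given $\eta\in(0,1)$, there is $\eta'>0$ such that, for all large $T$, some finite set $G_0\subset V$ has these properties:*

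*(a) $\|t\|\le T^{1-\eta'}$ on $G_0$;*

*(b) $|G_0|\ge T^{1-\eta}$, and $t\mapsto a_1^{\mathrm T}t$ is injective on $G_0$;*

*(c) for $1\le j\le r$, distinct elements of $a_j^{\mathrm T}G_0$ differ by at least $T^{\eta'}$;*

*(d) for $2\le j\le r$, $|a_j^{\mathrm T}G_0|\le T^{1/\nu}$.*

*Proof.* Let $v_1,\dots,v_\nu$ be an orthonormal basis of $V$, chosen measurably as a function of $a_{r+1},\dots,a_m$. For $\nu=1$, take $G_0=\{T^{\eta/3}zv_1:z=1,\dots,\lceil T^{1-\eta}\rceil\}$ and $\eta'=\eta/4$.

For $\nu\ge2$ we use the monomial construction of Motahari *et al.* (2014). The conclusion is unaffected by rescaling the columns, after a decrease of $\eta'$. It therefore suffices to prove it for Lebesgue-almost all values of $c_{jl}=a_j^{\mathrm T}v_l$, $j\le r$, $l\le\nu$.

We need the following consequence of Theorem A of Kleinbock and Margulis (1998). Suppose that $1,f_1,\dots,f_M$ are linearly independent real analytic functions on a connected open subset of a Euclidean space. Then, at almost every point and for every $\varepsilon>0$, the inequality $|x_0+\sum_ix_if_i|\le\|x\|^{-M-\varepsilon}$ has only finitely many solutions $x\in\mathbb Z^{M+1}\setminus\{0\}$.

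Apply this on each orthant to ratios of monomials, and discard the zeros of non-zero integer polynomials. For almost all $(c_{jl})$, every finite set $\mathcal M$ of distinct monomials in these variables then satisfies

$$\Big|\sum_{\mu\in\mathcal M}x_\mu\mu\Big|\ge c_{\mathcal M}\|x\|^{-|\mathcal M|},\qquad x\in\mathbb Z^{\mathcal M}\setminus\{0\}, \tag{13}$$

with $c_{\mathcal M}>0$.

Let $\mathcal M_K$ consist of the monomials in the variables $c_{jl}$ with $j\ge2$ that have degree less than $K$ in each variable. Put $Q=|\mathcal M_K|$ and $Q'=|\mathcal M_{K+1}|$. As $K\to\infty$, we have $Q\to\infty$ and $Q'/Q\to1$. Fix $K$ such that $\nu Q/(\nu Q'+4)>1-\eta$, and set $B=\lfloor T^{1/(\nu Q'+4)}\rfloor$. Define

$$G_0=\Big\{B^{\nu Q'+2}\sum_{l=1}^\nu\sum_{\mu\in\mathcal M_K}x_{l\mu}\,\mu\,v_l:\ x_{l\mu}\in\mathbb Z,\ |x_{l\mu}|\le B\Big\}.$$

Its points have norm at most $CT/B$.

Apart from the factor $B^{\nu Q'+2}$, the number $a_1^{\mathrm T}t$ is a combination of the $\nu Q$ distinct monomials $c_{1l}\mu$, with coefficients $x_{l\mu}$. By (13), different coefficient arrays give values of $a_1^{\mathrm T}t$ at least $cB^2$ apart. This proves (b).

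For $2\le j\le r$, apart from the same factor, $a_j^{\mathrm T}t$ is a combination of $\mathcal M_{K+1}$ with integer coefficients bounded by $\nu B$. It thus takes at most $(2\nu B+1)^{Q'}\le T^{1/\nu}$ values, which are at least $cB^2$ apart by (13). Properties (a), (c) and (d) follow, with $\eta'=1/(2\nu Q'+8)$. □

*Proof of Theorem 2.* For (i), let $\nu$ attain the minimum in (2). For (ii), let $\nu=1$. In both cases $r=\nu=1$ if $k=0$. By Theorem 1, it suffices to prove the lower bound with exponent $\sigma_\nu$.

Fix $\eta\in(0,1)$, put $T=n^{1/(2\sigma_\nu+1)}$, and take $G_0$ from Lemma 4. We write $O(T^{-\infty})$ for a quantity that is $O(T^{-b})$ for every $b$.

*Step 1: the frequencies.* Call $\epsilon\in\{0,\pm1\}^m$ *incomplete* if $\epsilon_1\ne0$ and $\epsilon_{j_0}=0$ for some $j_0\le r$. We choose $t^0\in V$ such that $a_j^{\mathrm T}t^0\ne0$ for $j\le r$, and

$$(\epsilon_ja_j^{\mathrm T}t^0)_{j\le m}\notin A^{\mathrm T}\mathbb R^d\quad\text{for every incomplete }\epsilon. \tag{14}$$

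This is possible because each requirement excludes only a proper subspace of $V$. To check this for (14), which is void when $k=0$, take a non-zero $t\in V$ orthogonal to $\nu-1$ of the columns $a_j$ with $j\le r$, $j\notin\{1,j_0\}$. Then $a_1^{\mathrm T}t\ne0$. The vector $(\epsilon_ja_j^{\mathrm T}t)_j$ is therefore non-zero and has at least $d$ zero coordinates. By Condition 1, it is not in $A^{\mathrm T}\mathbb R^d$.

Put $G=Tt^0+G_0$, $N=|G|$ and $\Omega_j=a_j^{\mathrm T}G$ for $j\le r$. The elements of each $\Omega_j$ have a common sign and are of order $T$. For large $T$ we have $T^{1-\eta}\le N\le T$.

*Step 2: the prior.* Set

$$\alpha_1=T^{-s_1-1/2-\eta},\qquad\alpha_j=T^{-s_j-1/(2\nu)-\eta}\quad(2\le j\le r),$$

so that $\alpha:=\prod_{j\le r}\alpha_j=T^{-\sigma_\nu-1/2-r\eta}$. Under a law $\pi$, let the variables $\xi_{j,\omega}$, $\omega\in\Omega_j$, be independent and uniform on the complex unit circle. Put $\xi_{j,-\omega}=\overline{\xi_{j,\omega}}$, and define the real functions

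$$\rho_j(u)=\alpha_j\sum_{\omega\in\pm\Omega_j}\xi_{j,\omega}e^{-\mathrm i\omega u}\quad(j\le r),\qquad\rho_j=0\quad(j>r).$$

Let $p_j$ be $\psi(1+\rho_j)$ divided by its integral. That integral is $1+O(T^{-\infty})$, because the Fourier transform of $\psi$ decreases rapidly. Denote the resulting density of $AU$ by $p_\xi$, and its Fourier transform by $\varphi_\xi$. Property (c) gives

$$\varphi_\xi(t)=\alpha\prod_{j\le r}\xi_{j,a_j^{\mathrm T}t}+O(T^{-\infty}),\qquad t\in G. \tag{15}$$

Let $\mathcal A$ be the event that

$$\sup_{|u|\le1}|\rho_j^{(l)}(u)|\le T^{l-s_j-\eta/2},\qquad j\le r,\quad 0\le l\le\lceil s_j\rceil, \tag{16}$$

$$\sup_{\|x\|\le m}\Big|\sum_{t\in G}\overline{\varphi_\xi(t)}e^{\mathrm it^{\mathrm T}x}\Big|\le\alpha\sqrt N\,T^{\eta/2}. \tag{17}$$

By (b), the products in (15) are independent and centred, given the phases of sources $2,\dots,r$. Hoeffding's inequality on grids of size polynomial in $T$, together with (d), shows that $\pi(\mathcal A)\to1$.

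On $\mathcal A$, for large $T$, we have $|\rho_j|\le1/2$ on $[-1,1]$. Interpolation in (16) shows that the $s_j$-Hölder constant of $\psi\rho_j$ is $O(T^{-\eta/2})$. Hence $p_\xi\in\mathcal P(A)$ on $\mathcal A$. Our prior is $\pi(\cdot\mid\mathcal A)$.

*Step 3: a change of sign is undetectable.* Let $\omega$ range over the vectors with $\omega_j\in\pm\Omega_j\cup\{0\}$ for $j\le r$ and $\omega_j=0$ for $j>r$. Let $P_\omega$ be the density of the image under $A$ of the complex measure $e^{-\mathrm i\omega^{\mathrm T}u}\prod_j\psi(u_j)\,\mathrm du$. Then $|P_\omega|\le P_0$. Up to a factor $1+O(T^{-\infty})$,

$$p_\xi=\sum_\omega\gamma_\omega P_\omega,\qquad\gamma_\omega=\prod_{j:\,\omega_j\ne0}\alpha_j\xi_{j,\omega_j}.$$

The coefficients $\gamma_\omega$ are orthogonal under $\pi$, and $p_\xi\ge cP_0$ on $\mathcal A$.

Call $\omega$ *resonant* if its distance from $A^{\mathrm T}\mathbb R^d$ is at most $T^{\eta'/2}$. The Fourier transform of $P_\omega$ is $O((1+\|A^{\mathrm T}t-\omega\|)^{-b})$ for every $b$, and $P_\omega$ has bounded support. So $\|P_\omega\|_1=O(T^{-\infty})$ uniformly over the non-resonant $\omega$, whose number is polynomial in $T$.

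If $\omega$ is resonant and $\omega_1\ne0$, then (a) and (14) force $\omega_j\ne0$ for all $j\le r$. Thus $|\gamma_\omega|=\alpha$. There are at most $CT$ such vectors. For $k=0$ this is clear. For $k\ge1$, two resonant vectors that agree in coordinates $2,\dots,\nu+1$ agree in $d$ coordinates altogether. They therefore differ by $O(T^{\eta'/2})$, and coincide by (c). The count now follows from (d).

For $t\in G$, obtain $\xi^t$ from $\xi$ by changing the sign of $\xi_{1,\pm a_1^{\mathrm T}t}$. This map preserves $\pi$. Put $\mathcal A_t=\{\xi:\xi,\xi^t\in\mathcal A\}$, and on this set let $d_t=\|\sqrt{p_\xi}-\sqrt{p_{\xi^t}}\|_2$. Orthogonality gives

$$\sum_{t\in G}\int_{\mathcal A_t}d_t^2\,\mathrm d\pi\le C\sum_{\omega:\,\omega_1\ne0}|\gamma_\omega|^2\int_{P_0>0}\frac{|P_\omega|^2}{P_0}+O(T^{-\infty})\le C\alpha^2T.$$

Consequently,

$$\frac1N\sum_{t\in G}\int_{\mathcal A_t}n\,d_t^2\,\mathrm d\pi\le CT^{-(2r-1)\eta}\to0. \tag{18}$$

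*Step 4: the risk.* Draw $\xi$ from the prior and the sample from $p_\xi$. Given the sample, draw $\xi'$ independently from the posterior.

We apply Assouad's pairing argument (see Tsybakov 2009, Chapter 2), viewing $\varphi_{\xi'}(t)$ as a randomized estimator. By (15), $|\varphi_\xi(t)-\varphi_{\xi^t}(t)|\ge\alpha$. The total variation distance between the two laws of the sample is at most $\sqrt n\,d_t$. Hence, by (18), for large $T$,

$$\sum_{t\in G}\mathrm E|\varphi_{\xi'}(t)-\varphi_\xi(t)|^2\ge\frac{\alpha^2}4\sum_{t\in G}\int_{\mathcal A_t}(1-\sqrt n\,d_t)\,\mathrm d\pi\ge\frac{\alpha^2N}5 .$$

On the other hand, (17) gives

$$\sum_{t\in G}|\varphi_{\xi'}(t)-\varphi_\xi(t)|^2\le2\alpha\sqrt N\,T^{\eta/2}\,\|p_{\xi'}-p_\xi\|_1 .$$

Since $\xi$ and $\xi'$ have the same conditional law given the sample, every estimator $\tilde p$ satisfies

$$\mathrm E\int_{\|x\|\le m}|\tilde p-p_\xi|\ge\frac12\mathrm E\|p_{\xi'}-p_\xi\|_1\ge\frac1{20}T^{-\sigma_\nu-(r+1)\eta}.$$

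By the Cauchy–Schwarz inequality, the same bound holds in $L_2$ up to a constant. As $\eta$ is arbitrary, the theorem follows. □

**Remark 3.** The conclusion of Lemma 4 is invariant under invertible linear maps of $\mathbb R^d$ and under rescaling of columns. Part (i) therefore also holds for almost every matrix of the form $A=(A_0,I_d)$. This is the factor model with $k$ factors and $d$ sensor errors, all independent and with unknown densities satisfying Condition 2.

## 5. Rational mixing directions

**Theorem 3.** *Assume Condition 1 and (3), and suppose that each $a_j$ is proportional to a vector $b_j\in\mathbb Z^d$. Then there is $\tau=\tau(A,s_1,\dots,s_m)>\sigma$ such that, for $q\in\{1,2\}$, the estimator (5) satisfies*

$$\sup_{p\in\mathcal P(A)}\mathrm E\|\hat p-p\|_q=O\big(n^{-\tau/(2\tau+1)}\big).$$

The reason is that a planar set with three very small projections in rational directions cannot have a very large fourth one. This principle goes back to the work of Bourgain (1999) and Katz and Tao (1999) on Kakeya sets. We use the following entropy form of it, proved in the Appendix.

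**Lemma 5.** *Let $Z,Z'$ be real random variables, possibly dependent, that take finitely many values. Put*

$$\Delta=2\{\mathrm H(Z)+\mathrm H(Z')+\mathrm H(Z+Z')\}-3\mathrm H(Z,Z').$$

*For all integers $u,v$ there is a constant $C_{u,v}$, depending only on $u$ and $v$, such that*

$$\mathrm H(uZ+vZ')\le\tfrac12\mathrm H(Z,Z')+C_{u,v}\Delta .$$

*Proof of Theorem 3.* By Lemma 3, it suffices to prove (7) for some $\tau>\sigma$. A slight decrease of $\tau$ then absorbs the logarithms. We keep the notation of the proof of Lemma 2, and note that (3) implies $k\ge2$.

Fix $l<d$, so that $\nu=\nu_l\ge2$. Applying (10) to $J_l'\setminus\{j\}$ gives

$$x_{jl}\le g_l/\nu+C\delta_l,\qquad j\in J_l'. \tag{19}$$

Choose $t$, as a function of $Y$, with $\lfloor A^{\mathrm T}t\rfloor=Y$, and put $w=\lfloor t/R_{l-1}\rfloor\in\mathbb Z^d$. The variables $w$ and $Y^{l-1}$ determine each other up to boundedly many choices. The same is true of $b_j^{\mathrm T}w$ and $Y_j^{l-1}$. They may thus be interchanged in entropies at a cost $O(1)$.

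Since $|J_l'|\ge\nu+1$, we can select three indices $j_1,j_2,j_3\in J_l'$ and a set $J''\subset J_l'$ of $\nu-2$ further indices. Let $\mathcal G$ be the $\sigma$-field generated by $Y^l$ and by the $d-2$ variables $b_j^{\mathrm T}w$ with $j\in J''$ or $j\notin J_l$.

Modulo the corresponding $d-2$ vectors $b_j$, we have $b_{j_3}=\lambda b_{j_1}+\lambda'b_{j_2}$ with rational $\lambda,\lambda'$. Both are non-zero by Condition 1. Put $Z=\lambda b_{j_1}^{\mathrm T}w$ and $Z'=\lambda'b_{j_2}^{\mathrm T}w$. Given $\mathcal G$, the following variables are in one-to-one correspondence:

- $(Z,Z')$ and $w$;
- $Z+Z'$ and $b_{j_3}^{\mathrm T}w$;
- $uZ+vZ'$ and $b_i^{\mathrm T}w$, for suitable integers $u,v$ bounded in terms of $A$.

The last correspondence is where rationality is needed.

By (19), each of $Z$, $Z'$ and $Z+Z'$ has conditional entropy at most $g_l/\nu+C\delta_l$ given $\mathcal G$. Also,

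$$\mathrm H(w\mid\mathcal G)\ge g_l-\sum_{j\in J''}x_{jl}-C\ge2g_l/\nu-C\delta_l .$$

The average of $\Delta$ over the conditional laws given $\mathcal G$ is therefore at most $C\delta_l$. Lemma 5, applied conditionally, yields

$$D_{l-1}+C\ge\mathrm H(w\mid\mathcal G,b_i^{\mathrm T}w)\ge\tfrac12\mathrm H(w\mid\mathcal G)-C\delta_l\ge g_l/\nu-C\delta_l .$$

Since $h_l\le g_l+D_l$, we obtain $h_l\le C(D_{l-1}+D_l+\delta_l)$ for every $l<d$. Substituting into (11) and using $k\ge2$, we find, for some $c>0$,

$$\Phi\ge2\sigma_1h_d+2(\sigma+c)\sum_{l<d}h_l-C.$$

Thus (7) holds with $\tau=\min(\sigma_1,\sigma+c)$, which exceeds $\sigma$ by (3). □

## Appendix. Proofs of Lemmas 1 and 5

*Proof of Lemma 1.* For each $N$-sparse density, fix a representation satisfying (4). Record the following:

- the sets $E_j$;
- the entries of $A$, to accuracy $\Lambda^{-d-2}$;
- the derivatives $\varphi_j^{(l)}(z)$, for $z\in E_j$ and $0\le l\le C\log\Lambda$, to accuracy $\Lambda^{-d-1}$.

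All derivatives of $\varphi_j$ are bounded by one. The number of possible records is thus at most $\exp\{CN(\log\Lambda)^2\}$. Let $\mathcal N_N$ contain one $N$-sparse density for each record that occurs.

Suppose that two densities have the same record. Denote their characteristic functions by $\varphi,\tilde\varphi$, and their sets in (4) by $\Gamma,\tilde\Gamma$. Taylor's formula gives $|\varphi_j-\tilde\varphi_j|\le C\Lambda^{-d-1}$ on $[z,z+1]$ for $z\in E_j$. All the factors are bounded by one and are $1$-Lipschitz, so $|\varphi-\tilde\varphi|\le C\Lambda^{-d-1}$ on $\Gamma\cup\tilde\Gamma$.

This set has volume at most $C\Lambda^d$. Outside it, (4) applies to both functions. Hence $\|\varphi-\tilde\varphi\|_2^2\le5N/n$ for large $n$, and Plancherel's formula completes the proof. □

*Proof of Lemma 5.* The argument combines the entropic Balog–Szemerédi–Gowers and Plünnecke–Ruzsa methods; see Tao (2010) and Gowers *et al.* (2025). We use two standard facts. If $B_0$ is a function of $B_1$ and also a function of $B_2$, then

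$$\mathrm H(B_0)\le\mathrm H(B_1)+\mathrm H(B_2)-\mathrm H(B_1,B_2). \tag{20}$$

For independent real variables (Kaimanovich and Vershik 1983),

$$\mathrm H(B_0+B_1+B_2)-\mathrm H(B_0+B_1)\le\mathrm H(B_0+B_2)-\mathrm H(B_0). \tag{21}$$

Put $S=Z+Z'$ and $h=\mathrm H(Z,Z')/2$. Any two of $Z,Z',S$ determine the third. So $\Delta$ is the sum of their three pairwise mutual informations, and each of the three variables has entropy $h+O(\Delta)$.

Let $(Z_1,Z_1')$ and $(Z_2,Z_2')$ be conditionally independent copies of $(Z,Z')$ given $S$. Their joint entropy is $4h-\mathrm H(S)$, and $Z_1-Z_2=Z_2'-Z_1'$. By (20),

$$\mathrm H(Z_1-Z_2)\le2\mathrm H(Z)+2\mathrm H(Z')-4h+\mathrm H(S)=h+O(\Delta). \tag{22}$$

Next let $S^*$ be conditionally independent of $Z'$ given $Z$, with $(Z,S^*)$ distributed as $(Z,S)$. Write $\mathrm H^*=\mathrm H(\cdot\mid S^*)$. The mutual information between $S^*$ and $(Z,Z')$ is at most $\Delta$. Hence $\mathrm H^*$ and $\mathrm H$ differ by at most $\Delta$ on any function of $(Z,Z')$.

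Given $S^*$, let $\Theta,\Theta_1,\Theta_2,\dots$ be independent copies of $Z$, independent of $(Z,Z')$. Then $\mathrm H^*(\Theta)=h+O(\Delta)$, and (22) gives

$$\mathrm H^*(Z-\Theta)\le h+O(\Delta). \tag{23}$$

The variable $Z'+\Theta$ is a function of $(Z-\Theta,S)$ and also of $(Z',\Theta)$. Together these pairs determine $(Z,Z',\Theta)$. By (20),

$$\mathrm H^*(Z'+\Theta)\le\mathrm H^*(Z-\Theta)+\mathrm H^*(S)+\mathrm H^*(Z')-\mathrm H^*(Z,Z')\le h+O(\Delta). \tag{24}$$

Write $uZ+vZ'=\zeta_1+\dots+\zeta_K$, where $K=|u|+|v|$ and each $\zeta_a$ is $\pm Z$ or $\pm Z'$. By (23) and (24), there are signs $\epsilon_a$ such that $\mathrm H^*(\zeta_a+\epsilon_a\Theta_a)\le h+O(\Delta)$. Put $\Xi=\sum_a\epsilon_a\Theta_a$.

Given $S^*$, the sum of the variables $\zeta_a+\epsilon_a\Theta_a$ carries no more information about $(Z,Z')$ than these variables carry jointly. Therefore

$$\mathrm H^*(uZ+vZ'+\Xi)-\mathrm H^*(\Xi)\le\sum_a\{\mathrm H^*(\zeta_a+\epsilon_a\Theta_a)-\mathrm H^*(\Theta)\}=O(K\Delta).$$

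By (21) and (23), $\mathrm H^*(\Theta+\Theta_1)\le\mathrm H^*(\Theta_2-\Theta-\Theta_1)\le h+O(\Delta)$. Repeated use of (21) then gives $\mathrm H^*(\Xi)\le\mathrm H^*(\Theta+\Xi)\le h+O((K+1)\Delta)$. Finally,

$$\mathrm H(uZ+vZ')\le\Delta+\mathrm H^*(uZ+vZ'+\Xi)\le h+O((K+1)\Delta).\qquad\square$$
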